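# Progressive Training Can Be Exponentially Cheaper than End-to-End and Layer-Wise Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive training grows a network from shallow to deep, supervises each sub-model through a temporary head, and keeps training the earlier layers. Its federated version, ProgFed, was proposed to make training rounds cheaper. We prove that it can also turn an exponentially hard training problem into a polynomial one.

We study deep sine networks with an input at every layer. The teacher has Gaussian weights of any fixed gain beyond the edge of chaos, and the labels carry an inverse-polynomial trace of its hidden layers. ProgFed learns this task from random initialization in polynomial time, under arbitrary client heterogeneity. Its total traffic per client is within a logarithmic factor of the number of bits needed to describe an accurate model.

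On the same task and architecture, every method that uses noisy gradients of the end-to-end loss has cost $2^{\Omega(L)}$, where $L$ is the depth. With heads at only $S$ depths, the cost is $2^{\Omega(L/S)}$. Freezing trained layers also has exponential cost, and we determine the exponent exactly.

## 1. Introduction

Federated training is limited by the bandwidth and computing power of its clients. Wang et al. (2022) address both limits with ProgFed, which brings progressive growing (Karras et al., 2018) to federated learning. They report savings of up to 20% in computation and 63% in communication. They also observe that the grown network is often more accurate than one trained end to end, and that greedy layer-wise updates perform worst.

Existing analyses of the method do not explain these observations. The theorem of Wang et al. bounds how much slower progressive training can be than SGD. Szlendak et al. (2023) argue that this bound is vacuous and analyze a randomized proxy instead. Their proxy applies partial gradients of the full loss, so it has no temporary heads. This leaves a basic question: can progressive training learn something that end-to-end training of the same network cannot learn efficiently?

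We answer this question for a family of random deep networks. A parameter $\chi$ gives the factor by which one layer amplifies the squared size of a small perturbation, and the network is *chaotic* when $\chi>1$. To predict at depth $L$, a learner must know layer $j$ to precision about $\chi^{-(L-j)/2}$. The final head is uninformative about an early layer until that layer is already very accurate. A nearby head is informative but gives only coarse precision. Progressive training moves the head one layer at a time, and each stage supplies the precision that the next one needs.

**Table 1.** Cost of reaching small constant error when $\chi>1$. The cost of $Q$ gradient entries at relative noise $\tau$ is $Q/\tau^2$.

| Strategy | Head depths | Earlier layers | Cost |
|---|---|---|---|
| End-to-end, masked or prefix updates | $L$ only | any rule | $2^{\Omega(L)}$ |
| $S$ stages | any $S$ | any rule | $2^{\Omega(L/S)}$ |
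| Greedy layer-wise | all | frozen | $\chi^{L}$, up to polynomial factors |
| Window of $w$ layers | all | frozen after $w$ stages | $\chi^{L-w}$, up to polynomial factors |
| ProgFed | all | trained | polynomial |

Our contributions are the following.

- **Global convergence.** ProgFed learns networks of polynomial depth from random initialization, using one scalar label per example (Theorem 3.3 and Corollary 3.4).
- **Temporary heads are necessary.** The cost of any optimizer in our gradient model is exponential in the longest run of layers without a head (Theorem 4.1).
- **Continued training is necessary.** We determine the cost of freezing up to polynomial factors. Greedy layer-wise training is efficient exactly when $\chi\le1$ (Theorems 3.3 and 4.2).
- **Near-optimal communication.** A client's traffic over the whole run is within a logarithmic factor of one download of an optimally compressed model (Theorem 4.3).

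## 2. Related Work

**Progressive and partial training.** Mohtashami et al. (2022) and Szlendak et al. (2023) prove convergence for methods that update selected coordinates of one objective. With noisy gradients of the full loss, these methods fall under Theorem 4.1.

**Hierarchical learning.** Layer-wise training provably learns staircase functions (Abbe et al., 2021), label hierarchies (Daniely, 2026), random hierarchy models (Ren et al., 2026a), and functions that separate logarithmic from constant depth (Ren et al., 2026b). Like these works, and following Malach and Shalev-Shwartz (2019), we assume that the labels correlate with intermediate features. Those results show that layer-wise training suffices, but they do not rule out end-to-end training.

Allen-Zhu and Li (2023) introduced *backward feature correction*, in which training higher layers improves lower ones. Our upper bound uses this mechanism, and Theorem 4.2 proves that it is necessary here. To our knowledge, no earlier result separates progressive training from both end-to-end and frozen training on the same task and architecture.

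**Chaos and trainability.** Poole et al. (2016) and Schoenholz et al. (2017) describe the order-to-chaos transition of random deep networks and relate it to trainability. Mikhaeil et al. (2022) show that chaos makes recurrent gradients explode. Gradually lengthening a horizon to stay inside a shrinking basin goes back at least to Pires et al. (1996), in data assimilation.

Das et al. (2019) and Agarwal et al. (2020) prove statistical-query lower bounds exponential in depth for random networks. Their tasks are hard for all statistical-query learners. Ours is easy or hard depending on where the head is attached.

**Proof techniques.** Bessel expansions of sine networks appear in Yüce et al. (2022). Liang and Tran-Bach (2022) connect infinite-width kernels to branching processes, and we use an exact finite-width process of a similar kind. Theorem 4.1 also uses the gradient-variance method of Shalev-Shwartz et al. (2017) and the comparison with an uninformative run of Abbe and Sandon (2020).

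## 3. Progressive Training of Random Networks

### 3.1 Model and Method

**Model structure.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. The input is $x=(x_0,\dots,x_L)$ with $x_s\in\mathbb T^d$. Given weights $W_1,\dots,W_L\in\mathbb R^{d\times d}$, define

$$z_0=x_0,\qquad h_s=\sin z_s,\qquad z_s=W_sh_{s-1}+x_s .$$

The sine acts entrywise. This is an unrolled recurrent network with untied weights.

**Model splitting.** The sub-model of depth $s$ ends in a pooling head. Every sub-model is trained on the same label $y$:

$$\mathcal M^s_W(x)=\sqrt{2/d}\,\sum_{i=1}^d h_{s,i},\qquad f^s(W)=\tfrac12\,\mathbb E\big(\mathcal M^s_W(x)-y\big)^2 .$$

**Training.** Algorithm 1 is ProgFed with one layer per stage, warm-up of each new layer, and one local step per round. Its learning rates decay geometrically towards the input, as in Howard and Ruder (2018). They use the parameters $\chi$ and $\beta_s$ defined below. We include a window $w$ to study freezing: $w=L$ is ProgFed, and $w=1$ is greedy layer-wise training.

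> **Algorithm 1.** *Input:* window $w$ and number of warm-up rounds $K$. Let $\hat g_j$ denote the current estimate of $\nabla_{W_j}f^s$, and let $\eta_{s,j}=2d\,\chi^{-(s-j)}/\beta_s$.
>
> For $s=1,\dots,L$:
> 1. *Grow.* Draw $W_s$ with independent $\mathcal N(0,2\chi/d)$ entries and move the head to depth $s$.
> 2. *Warm up.* Repeat $K$ times: $W_s\leftarrow W_s-\eta_{s,s}\hat g_s$.
> 3. *Train jointly.* In one round, set $W_j\leftarrow W_j-\eta_{s,j}\hat g_j$ for all $j$ with $\max(0,s-w)<j\le s$.

### 3.2 Convergence Analysis

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$ over $x$. The positive constants $c,C,d_0$ depend only on $\chi$, and $c,C$ may change between occurrences. Stars mark teacher quantities, and $\lambda=\max(\chi,1)$.

**Assumption 3.1 (Random teacher).** The input $x$ is uniform. The entries of $W_1^*,\dots,W_L^*$ are independent $\mathcal N(0,2\chi/d)$ for a fixed $\chi>0$. We have $L\ge2$ and $d\ge\max(d_0,L^3)$.

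**Assumption 3.2 (Labels).** For known $\beta_1,\dots,\beta_{L-1}\in[0,1]$ and $\beta_L=1$,

$$\mathbb E[y\mid x]=\sum_{s=1}^L\beta_s\mathcal M_*^s(x),\qquad \mathbb E[y^2\mid x]\le d^2 .$$

Both assumptions hold throughout. The hidden layers need only leave a faint trace. For example, $\beta_s=d^{-100}$ for $s<L$ still gives a polynomial upper bound.

The error of a predictor $F$ is $\operatorname{err}(F)=\|F-\mathcal M_*^L\|^2$. The zero predictor has error $1$. For $F=\mathcal M^L_W$, the error equals $2(f^L(W)-\min f^L)$, so our goal is exactly to minimize the end-to-end loss.

**Gradient noise.** A *query* for a parameter $\theta$ of a model $\mathcal M$ with squared loss $f$ returns

$$\partial_\theta f+\|\partial_\theta\mathcal M\|\,\xi . \tag{1}$$

The factor $\|\partial_\theta \mathcal M\|$ is the natural scale of sampling noise. Unit label noise averaged over $\tau^{-2}$ examples produces $\xi$ of size $\tau$.

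**Theorem 3.3.** Let $\chi\ge1$ and $1\le w\le L$, or let $\chi<1$ and $w=1$. Let $\epsilon\in(0,1)$ and $\beta=\min_s\beta_s>0$, and set

$$\tau=\beta\epsilon\, d^{-7}\lambda^{-(L-w)/2},\qquad K=\big\lceil C\big(\log(d/\epsilon)+(L-w)\log\lambda\big)\big\rceil .$$

With probability at least $1-d^{-2}$ over the teacher and the initialization, the following holds. Whenever all queries have $|\xi|\le\tau$, Algorithm 1 returns $W$ with $\operatorname{err}(\mathcal M_W^L)\le\epsilon$.

For $w=L$, the tolerance is inverse-polynomial and there are $O(L\log(d/\epsilon))$ rounds. One joint round per stage suffices to offset the amplification of errors. We have not optimized the powers of $d$.

**Corollary 3.4 (Federated training).** Let $\chi\ge1$ and $w=L$. Suppose the data distribution is the average of arbitrary distributions held by a set $\mathcal C$ of clients, all of which take part in every round. Using $\operatorname{poly}(d,|\mathcal C|,1/\beta,1/\epsilon)$ samples and real-number operations, Algorithm 1 reaches error $\epsilon$ with probability at least $1-1/d$. Over the whole run, each client sends and receives

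$$O\Big(L\big(L+\log\tfrac d\epsilon\big)\,d^2\log\tfrac{d|\mathcal C|}{\beta\epsilon}\Big)\ \text{bits}.$$

## 4. Lower Bounds

### 4.1 Setup

In this section $\chi>1$. The learner knows everything except the teacher and has unlimited computing power. It makes at most $Q\ge1$ adaptive queries. Each query specifies:

- a depth $s$ and arbitrary weights $W_1,\dots,W_s$;
- an arbitrary smooth head $G:\mathbb T^d\to\mathbb R$, which may have parameters of its own;
- a parameter $\theta$ of the model $\mathcal M=G(z_s)$.

The answer is (1) with independent $\xi\sim\mathcal N(0,\tau^2)$, where $0<\tau\le1$. The learner may output any function. Expectations are over the teacher, the noise, and the learner's randomness.

This model allows any initialization, learning rates, masks, momentum, or adaptive optimizer applied to the noisy gradients. Theorem 3.3 also holds in it, by a union bound, if the standard deviation is smaller than the stated tolerance by a factor $C\sqrt{\log(Qd)}$.

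### 4.2 Computation Efficiency

**Effect of the heads.** Call a depth $s$ *silent* if the learner never queries it or if $\beta_s=0$.

**Theorem 4.1.** If $b\ge1$ fixed consecutive depths below $L$ are silent, then the output $F$ satisfies

$$\mathbb E\operatorname{err}(F)\ \ge\ \Big(1-\frac1\chi\Big)e^{-5L/d}-C\,e^{-cb}\,\frac{\sqrt Q}{\tau}.$$

End-to-end training has $b=L-1$. Its error therefore stays above $1-1/\chi-o(1)$ unless $Q/\tau^2=2^{\Omega(L)}$. This holds even when every $\beta_s=1$. The cost is superpolynomial once $L=\omega(\log d)$.

A schedule with heads at $S$ depths, including $L$, has $b\ge L/S-1$. Polynomial cost thus requires $S=\Omega(L/\log d)$ stages, while $S=L$ suffices. The theorem also shows that some trace of the hidden layers is needed: if $\beta_s=0$ for all $s<L$, no placement of heads helps.

**Effect of freezing.** The next result grants the learner complete knowledge of the teacher once its first layer is fixed.

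**Theorem 4.2.** Suppose the learner fixes $\hat W_1$ after at most $Q$ queries, all at depths at most $w$. Let $\hat z_1=\hat W_1\sin x_0+x_1$. Let $F$ be any function of $(\hat z_1,x_2,\dots,x_L)$, possibly chosen with knowledge of the teacher. Then

$$\mathbb E\operatorname{err}(F)\ \ge\ c-C\,\chi^{-(L-w)/2}\,\frac{\sqrt Q}{\tau}.$$

A window of $w$ layers therefore requires $Q/\tau^2\ge c\chi^{L-w}$. Theorem 3.3 achieves $Q/\tau^2\le\chi^{L-w}\operatorname{poly}(d,1/\beta,1/\epsilon)$, so the exponent is exact. For $\chi\le1$, the same theorem shows that greedy training has polynomial cost.

### 4.3 Communication Efficiency

The last bound applies to every protocol and does not use the query model.

**Theorem 4.3.** Let $L\ge C\log d$. Suppose weights $\hat W$ are computed from a string of $\ell$ bits and from randomness independent of the teacher. The string may depend on the teacher in any way. If $\mathbb E\operatorname{err}(\mathcal M^L_{\hat W})\le c$, then $\ell\ge cL^2d^2$.

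In this range, with $|\mathcal C|$, $1/\beta$ and $1/\epsilon$ polynomial in $d$, Corollary 3.4 uses $O(L^2d^2\log d)$ bits per client. Training costs each client only $O(\log d)$ times the shortest description of an accurate network.

## 5. Discussion

The two features that distinguish ProgFed, temporary heads and continued training of earlier layers, are each necessary in our model. The model is special, however. Periodic activations and uniform inputs at every layer give exact orthogonality between depths. Inputs are exact, and the early weights need order $L$ bits of precision.

The lower bounds concern the stated architecture. Adding connections from every layer to the output would build the intermediate heads into the network. As with other noisy-gradient bounds, Theorems 4.1 and 4.2 do not cover learners that inspect individual examples or exploit the distribution of mini-batch noise.

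We do not determine whether $O(L/\log d)$ stages suffice, or what end-to-end training costs when $\chi\le1$.

## 6. Conclusion

On random chaotic sine networks, progressive training has polynomial cost and near-optimal communication per client, while end-to-end and frozen training have exponential cost. The benefit of growing a network can therefore be far larger than the savings from cheaper early rounds.

## References

- Abbe, Boix-Adserà, Brennan, Bresler, Nagaraj. The staircase property: How hierarchical structure can guide deep learning. NeurIPS, 2021.
- Abbe, Sandon. Poly-time universality and limitations of deep learning. 2020.
- Agarwal, Awasthi, Kale. A deep conditioning treatment of neural networks. arXiv:2002.01523, 2020.
- Allen-Zhu, Li. Backward feature correction: How deep learning performs deep (hierarchical) learning. COLT, 2023.
- Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
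- Das, Gollapudi, Kumar, Panigrahy. On the learnability of deep random networks. arXiv:1904.03866, 2019.
- Howard, Ruder. Universal language model fine-tuning for text classification. ACL, 2018.
- Karras, Aila, Laine, Lehtinen. Progressive growing of GANs for improved quality, stability, and variation. ICLR, 2018.
- Liang, Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. JASA, 2022.
- Malach, Shalev-Shwartz. Is deeper better only when shallow is good? NeurIPS, 2019.
- Mikhaeil, Monfared, Durstewitz. On the difficulty of learning chaotic dynamics with RNNs. NeurIPS, 2022.
- Mohtashami, Jaggi, Stich. Masked training of neural networks with partial gradients. AISTATS, 2022.
- Pires, Vautard, Talagrand. On extending the limits of variational assimilation in nonlinear chaotic systems. Tellus A, 1996.
- Poole, Lahiri, Raghu, Sohl-Dickstein, Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
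- Ren, Dandi, Krzakala, Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026a.
- Ren, Wang, Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026b.
- Schoenholz, Gilmer, Ganguli, Sohl-Dickstein. Deep information propagation. ICLR, 2017.
- Shalev-Shwartz, Shamir, Shammah. Failures of gradient-based deep learning. ICML, 2017.
- Szlendak, Gasanov, Richtárik. Understanding progressive training through the framework of randomized coordinate descent. arXiv:2306.03626, 2023.
- Wang, Stich, He, Fritz. ProgFed: Effective, communication, and computation efficient federated learning by progressive training. ICML, 2022. arXiv:2110.05323.
- Yüce, Ortiz-Jiménez, Besbinar, Frossard. A structured dictionary perspective on implicit neural representations. CVPR, 2022.

## Appendix A. Proofs of the Upper Bounds

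### A.1 Preliminaries

The Bessel functions satisfy $e^{ia\sin z}=\sum_{m\in\mathbb Z}J_m(a)e^{imz}$ and $J_{-m}=(-1)^mJ_m$. We use the standard bounds

$$e^{-t^2/2}\le J_0(t)\le e^{-t^2/8}\ \text{ and }\ \tfrac78\le\tfrac{2J_1(t)}{t}\le1\quad(|t|\le1),\qquad |J_0(t)|\le0.8\quad(|t|\ge1). \tag{2}$$

For any fixed weights, $z_s$ is uniform and independent of $x_{<s}$, because $x_s$ is. Hence $z_0,\dots,z_L$ are independent. If the vectors $u,v$ are functions of $x_{<s}$, then

$$\big\|\sqrt{2/d}\,(u\cdot\cos z_s+v\cdot\sin z_s)\big\|^2=\big(\mathbb E|u|^2+\mathbb E|v|^2\big)/d . \tag{3}$$

In particular, $\|\mathcal M_W^s\|=1$ for every $W$.

**Lemma A.1.** For a query at depth $s$ with any head, put $\psi=\partial_\theta\mathcal M$. Then

$$\partial_\theta f=\langle\psi,\mathcal M\rangle-\beta_s\langle\psi,\mathcal M_*^s\rangle .$$

For the pooling head, $f^s(W)=\text{const}+\frac{\beta_s}2\|\mathcal M^s_W-\mathcal M^s_*\|^2$.

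*Proof.* The function $\psi$ depends only on $x_{\le s}$. If $\theta$ is a head parameter, $\psi$ is a function of $z_s$. Otherwise $\psi=\nabla G(z_s)\cdot\partial_\theta z_s$, where $\partial_\theta z_s$ is a function of $x_{<s}$ and $\nabla G$ has mean zero. In both cases $\mathbb E[\psi\mid x_{<s}]$ is constant.

Since $\mathbb E[\mathcal M_*^k\mid x_{<k}]=0$, it follows that $\langle\psi,\mathcal M_*^k\rangle=0$ for all $k\ne s$. This proves the first claim. The same argument gives $\langle\mathcal M_W^s,\mathcal M_*^k\rangle=0$ for $k\ne s$. Together with $\|\mathcal M^s_W\|=1$, this proves the second. ∎

Let $\gamma=d^{-2/5}$, so that $L\gamma\le d^{-1/15}$. Call a matrix $W$ *regular* if all entries of $W$ and of $W^\top W-2\chi I$ have absolute value at most $\gamma$. By Gaussian and Bernstein tail bounds, the following hold for every $s$ with probability at least $1-d^{-2}$:

- $W_s^*$ satisfies the regularity bounds with $\gamma/2$, and its rows have squared norm at most $3\chi$.
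- The initial value of $W_s-W_s^*$ has entries of size at most $1/2$ and rows of squared norm at most $5\chi$.

We work on this event in Appendix A. Every matrix within distance $1/d$ of some $W_s^*$ is then regular. The symbol $o(1)$ denotes a quantity that tends to zero as $d\to\infty$, uniformly in everything except $\chi$.

### A.2 Proof of Theorem 3.3

Let $D_k=\operatorname{diag}(\cos z_k)$, and let $P_{j,s}=W_sD_{s-1}\cdots W_{j+1}D_j$ be the Jacobian of $z_s$ with respect to $z_j$. We set $P_{s,s}=I$.

**Lemma A.2.** Suppose $W_{j+1},\dots,W_s$ are regular and $v$ is a function of $x_{<j}$. Then

$$\mathbb E|P_{j,s}v|^2=(1\pm o(1))\,\chi^{s-j}\,\mathbb E|v|^2,\qquad \mathbb E|P_{j,s}v|^4\le3\chi^{2(s-j)}\,\mathbb E|v|^4 .$$

*Proof.* One layer maps $u$ to $u'=W(\zeta\odot u)$, where $\odot$ is the entrywise product and $\zeta=\cos z_k$ is independent of $u$. The entries of $\zeta$ are independent and symmetric, with second moment $1/2$ and fourth moment $3/8$.

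Put $H=W^\top W$ and condition on $u$. Then

$$\mathbb E|u'|^2=\tfrac12\sum_lH_{ll}u_l^2=(\chi\pm\gamma/2)|u|^2,$$

$$\operatorname{Var}|u'|^2=\tfrac18\sum_lH_{ll}^2u_l^4+\tfrac12\sum_{l\ne l'}H_{ll'}^2u_l^2u_{l'}^2\le\chi^2\sum_lu_l^4+\gamma^2|u|^4 .$$

Also $\mathbb E(a\cdot\zeta)^4\le\frac34|a|^4$ for every vector $a$. Hence $\mathbb E\sum_i(u_i')^4\le d\gamma^4|u|^4\le\gamma|u|^4$.

The function $\Phi(u)=|u|^4+\sum_lu_l^4$ therefore satisfies $\mathbb E\Phi(u')\le\chi^2(1+C\gamma)\Phi(u)$. Iterating, and using $L\gamma=o(1)$ and $\Phi(v)\le2|v|^4$, gives both claims. ∎

At stage $s$, write $\delta_j=W_j-W_j^*$ and $a_j=\lambda^{(s-j)/2}|\delta_j|$.

**Lemma A.3.** Suppose $a_j\le r\le d^{-2}$ for all $j\le s$. Then $\|h_s-h_s^*\|\le CLr$ and $\|\mathcal M_W^s-\mathcal M_*^s\|\le CLr/\sqrt d$. After one warm-up or joint round, every updated layer satisfies

$$a_j\le\frac{r}{2\sqrt\lambda}+\frac{2d^{3/2}\tau}{\beta}.$$

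*Proof.* Consider the path $W^*+t\delta$ for $0\le t\le1$. All its matrices are regular. Dots denote derivatives in $t$.

*First derivatives.* We have $\dot z_k=\sum_{j\le k}P_{j,k}\delta_jh_{j-1}$. The fourth-moment bound for linear forms, applied to each row, gives $\mathbb E|\delta_jh_{j-1}|^4\le|\delta_j|^4$. Lemma A.2 then yields

$$\big(\mathbb E|\dot z_k|^4\big)^{1/4}\le CLr\,\lambda^{-(s-k)/2}. \tag{4}$$

Integrating in $t$ and using (3) proves the first two claims.

*Second derivatives.* We have $\ddot z_s=\sum_{k\le s}P_{k,s}q_k$, where

$$q_k=2\delta_kD_{k-1}\dot z_{k-1}-W_k\big(h_{k-1}\odot\dot z_{k-1}\odot\dot z_{k-1}\big).$$

This is a function of $x_{<k}$. The vector $h_{k-1}$ is independent of $\dot z_{k-1}$ and has the same law as $\zeta$ above. So (4) and the one-layer second-moment identity give $\|q_k\|\le CL^2r^2\lambda^{-(s-k)}$. By Lemma A.2, $\|\ddot z_s\|\le CL^3r^2$.

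Next,

$$\ddot{\mathcal M}^s=\sqrt{2/d}\,\big(\ddot z_s\cdot\cos z_s-(\dot z_s\odot\dot z_s)\cdot\sin z_s\big).$$

By (3), (4) and $L^3\le d$, we obtain $\|\ddot{\mathcal M}^s\|\le C\sqrt d\,r^2$.

*Linearization.* At $t=1$, the derivative of $\mathcal M^s$ with respect to $W_j$ is the linear map

$$A_jU=\sqrt{2/d}\,\cos z_s\cdot P_{j,s}Uh_{j-1}.$$

Taylor's formula gives

$$\mathcal M_W^s-\mathcal M_*^s=\sum_jA_j\delta_j+R,\qquad\|R\|\le C\sqrt d\,r^2 .$$

Put $\sigma_j^2=\chi^{s-j}/d$. By (3) and Lemma A.2,

$$\|A_jU\|^2=(1\pm o(1))\,\sigma_j^2|U|^2/2\quad\text{for all }U. \tag{5}$$

The ranges of different $A_j$ are orthogonal. Indeed, for $j<k$,

$$d\,\langle A_jU,A_kV\rangle=\mathbb E\big[(P_{k,s}W_kD_{k-1}u)\cdot(P_{k,s}Vh_{k-1})\big],\qquad u=P_{j,k-1}Uh_{j-1}.$$

The pair $(u,P_{k,s})$ is independent of $z_{k-1}$. Since $\mathbb E[\cos z_{k-1,l}\sin z_{k-1,l'}]=0$ for all $l,l'$, the expectation vanishes.

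*The update.* Lemma A.1 now gives $\nabla_{W_j}f^s=\beta_sA_j^\top(A_j\delta_j+R)$, where $A_j^\top$ is the adjoint. By (5), the noise in the $d^2$ entries of this gradient has norm at most $d\sigma_j\tau$. The step size is $2/(\beta_s\sigma_j^2)$. Using (5) again, the new error has norm at most

$$o(1)\,|\delta_j|+2\sigma_j^{-1}\big(\|R\|+d\tau/\beta\big).$$

Every updated layer has $\lambda^{(s-j)/2}=\sigma_j\sqrt d$, because either $\chi\ge1$ or $j=s$. The new $a_j$ is therefore at most $o(1)r+Cdr^2+2d^{3/2}\tau/\beta$. The claim follows from $r\le d^{-2}$. ∎

*Proof of Theorem 3.3.* Set

$$r_s=\epsilon\, d^{-5}\lambda^{-(L-\max(s,w))/2}.$$

These numbers are nondecreasing, and $2d^{3/2}\tau/\beta\le r_s/4$. We prove by induction that $a_j\le r_s$ for all $j\le s$ at the end of stage $s$.

At the start of stage $s$, the old layers satisfy $a_j\le\sqrt\lambda\,r_{s-1}\le\sqrt\lambda\, r_s$. Frozen layers exist only if $s>w$, and then $\sqrt\lambda\,r_{s-1}=r_s$. So the frozen layers already satisfy the claim.

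*Warm-up from random initialization.* Write $h=h_{s-1}$ and $\delta=\delta_s$, and index rows by $i$. Lemma A.3 at depth $s-1$ gives $\|h-h^*\|\le CLd^{-5}$. For $s=1$ this difference is zero.

Averaging over $x_s$ shows that $\langle\mathcal M_W^s,\mathcal M_*^s\rangle=\frac1d\sum_i\mathbb E\cos(z_{s,i}-z^*_{s,i})$. Hence

$$\frac{\partial f^s}{\partial W_{s,il}}=\frac{\beta_s}d\,\mathbb E\Big[h_l\sin\big(\delta_{i}\cdot h+W^*_{s,i}\cdot(h-h^*)\big)\Big].$$

The entries of $h$ are independent, so

$$\mathbb E[h_l\sin(\delta_i\cdot h)]=J_1(\delta_{il})\prod_{l'\ne l}J_0(\delta_{il'}).$$

Also $\|\partial_\theta\mathcal M^s\|^2=1/(2d)$ for every entry $\theta$ of $W_s$. A warm-up round therefore acts by

$$\delta_{il}\leftarrow(1-\kappa_{il})\delta_{il}+e_{il},\qquad\kappa_{il}=\frac{2J_1(\delta_{il})}{\delta_{il}}\prod_{l'\ne l}J_0(\delta_{il'}),$$

where $|e_{il}|\le2\sqrt{3\chi}\,\|h-h^*\|+\sqrt{2d}\,\tau/\beta\le d^{-4}$.

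While $|\delta_{il}|\le1$ and $|\delta_i|^2\le6\chi$ for all $i,l$, the bounds (2) give $\kappa_0\le\kappa_{il}\le1$ with $\kappa_0=\frac78e^{-3\chi}$. By induction on the number of rounds $t$, these conditions persist and

$$|\delta_{il}^{(t)}|\le(1-\kappa_0)^t|\delta_{il}^{(0)}|+d^{-4}/\kappa_0 .$$

After $C\log d$ rounds, we have $a_s\le d^{-2}$.

*Remaining warm-up.* Apply Lemma A.3 with $r=\max(a_s,\sqrt\lambda\,r_s)$. Each round makes $a_s\le3r/4$. After $C\log(1/r_1)$ further rounds, $a_s\le\sqrt\lambda\,r_s$, and this bound persists. Our choice of $K$ covers both phases.

*Joint round.* Lemma A.3 with $r=\sqrt\lambda\,r_s$ gives $a_j\le3r_s/4$ for every updated layer. This completes the induction.

Finally, Lemma A.3 gives $\|\mathcal M_W^L-\mathcal M_*^L\|\le CLr_L/\sqrt d\le\epsilon$. ∎

### A.3 Proof of Corollary 3.4

The algorithm needs $Q\le(LK+L^2)d^2$ gradient entries. In each round, the clients draw fresh mini-batches of equal size, with total size $\mathcal B\ge CQd^3/\tau^2$. Each client rounds its entries for layer $j$ to multiples of $\tau\sigma_j/4$. The server broadcasts the sums of the resulting integers, and all parties apply the averaged update. New layers are drawn from shared randomness.

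Suppose all earlier answers were within tolerance, and put $\psi=\partial_\theta\mathcal M^s$. Then $\sigma_j/2\le\|\psi\|\le\sigma_j$. This follows from (5), which for $j=s$ holds for all weights. Rounding therefore contributes an error of at most $\tau\|\psi\|/4$.

The per-example derivative $(\mathcal M^s-y)\psi$ has second moment at most $3d^2\|\psi\|^2$ under the average distribution. The average of the clients' unrounded estimates is thus unbiased, with variance at most $3d^2\|\psi\|^2/\mathcal B$. By Chebyshev's inequality and a union bound, all sampling errors are at most $\tau\|\psi\|/2$, except with probability $1/(3d)$.

Under a single client's distribution, the second moment is at most $3|\mathcal C|d^2\sigma_j^2$. By Markov's inequality, all client estimates have size at most $C|\mathcal C|d^2\sqrt Q\,\sigma_j$, except with probability $1/(3d)$. Every transmitted integer then has $O(\log\frac{d|\mathcal C|}{\beta\epsilon})$ bits. Theorem 3.3 completes the proof. ∎

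## Appendix B. Proofs of the Lower Bounds

### B.1 The Spectrum of the Teacher

Define a Markov chain on the nonnegative integers, started at $N_0=1$. From state $N$, draw independent $a_1,\dots,a_d\sim\mathcal N(0,2\chi N/d)$. Then draw independent integers $m_l$ with $\Pr(m_l=m\mid a_l)=J_m(a_l)^2$. These probabilities sum to one by Parseval's identity. The next state is $N'=\sum_lm_l^2$, and the state $0$ is absorbing.

**Lemma B.1.** For $j\le k$, we can write

$$\mathcal M_*^k=\sum_{n\in\mathbb Z^d}g_n\,e^{in\cdot z_j^*}, \tag{6}$$

where $g_n$ depends only on $x_{j+1},\dots,x_k$ and $W^*_{j+1},\dots,W_k^*$. The numbers $p_{j,k}(n)=\|g_n\|^2$ form a probability distribution that is invariant under sign changes of coordinates.

If the teacher is random and $n\sim p_{j,k}$, then $|n|^2$ has the law of $N_{k-j}$. For $j<k$, the vector $n$ has the law of $(m_1,\dots,m_d)$ in step $k-j$ of the chain.

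*Proof.* The output is a smooth function of the independent uniform variables $z_j^*,x_{j+1},\dots,x_k$, and (6) is its Fourier series in $z_j^*$. For $j=k$, the distribution is uniform on the vectors $\pm e_i$.

To pass from $j$ to $j-1$, substitute

$$e^{in\cdot z_j^*}=e^{in\cdot x_j}\sum_{m\in\mathbb Z^d}\prod_lJ_{m_l}\big((W_j^{*\top}n)_l\big)\,e^{im\cdot z^*_{j-1}}.$$

Different $n$ are orthogonal in $x_j$, so

$$p_{j-1,k}(m)=\sum_np_{j,k}(n)\prod_lJ_{m_l}\big((W_j^{*\top}n)_l\big)^2 .$$

This expression is invariant under sign changes of $m$. The matrix $W_j^*$ is independent of $p_{j,k}$, and $W_j^{*\top}n$ has independent $\mathcal N(0,2\chi|n|^2/d)$ entries. Averaging over $W_j^*$ gives the transition of the chain. ∎

The next lemma shows that the chain survives with constant probability and is exponentially unlikely to stay small without dying out.

**Lemma B.2.** Let $\chi>1$.

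(a) $\mathbb EN_t=\chi^t$ and $\mathbb EN_t^2\le e^{5t/d}\frac{\chi}{\chi-1}\chi^{2t}$.

(b) From a state $N\ge1$, and for every $u\ge1$,
$$\Pr(m_1^2\le u)\le C(ud/N)^{1/4},\qquad\Pr(N'\le u)\le C(u/N)^3 .$$

(c) There is $\rho<1$, depending only on $\chi$, such that $\mathbb E[N_t^{-1};\,N_t>0]\le\rho^t$.

*Proof.* (a) Parseval's identity for the first two derivatives of $e^{ia\sin z}$ gives

$$\sum_m m^2J_m(a)^2=\frac{a^2}2,\qquad\sum_m m^4J_m(a)^2=\frac{a^2}2+\frac{3a^4}8 .$$

Therefore

$$\mathbb E[N'\mid N]=\chi N,\qquad\operatorname{Var}(N'\mid N)\le\chi N+5\chi^2N^2/d. \tag{7}$$

The ratio $v_t=\mathbb EN_t^2/\chi^{2t}$ satisfies $v_0=1$ and $v_{t+1}\le(1+5/d)v_t+\chi^{-t-1}$. This proves (a).

(b) For uniform $z\in\mathbb T$, Parseval's identity gives

$$\sum_mJ_m(a)^2e^{im\theta}=\mathbb E_z\,e^{ia(\sin(z+\theta)-\sin z)} .$$

Average over $\theta\sim\mathcal N(0,2/u)$ and over $a$. We obtain $\mathbb Ee^{-m_1^2/u}=\mathbb Ee^{-vX}$, where

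$$v=\frac{\chi N}{ud},\qquad X=\big(2\sqrt u\sin\tfrac\theta2\big)^2\cos^2\big(z+\tfrac\theta2\big).$$

If $X\le\alpha$, then $|2\sqrt u\sin\frac\theta2|$ or $|\cos(z+\frac\theta2)|$ is at most $\alpha^{1/4}$. The density of $\theta$ modulo $2\pi$ is at most $C\sqrt u$. Hence $\Pr(X\le\alpha)\le C\alpha^{1/4}$, uniformly in $u\ge1$.

Integrating this bound gives $\mathbb Ee^{-vX}\le Cv^{-1/4}$. It also gives $\Pr(X\ge c)\ge\frac12$, so $\mathbb Ee^{-vX}\le\frac12(1+e^{-cv})$. Use the first estimate for $v$ above a large constant and the second below it. After decreasing $c$, we have $\mathbb Ee^{-vX}\le(1+cv)^{-1/4}$ for all $v\ge0$.

Markov's inequality now gives the first claim. For the second, independence and $d\ge12$ give

$$\Pr(N'\le u)\le e\Big(1+\frac{cN}{ud}\Big)^{-d/4}\le e\Big(1+\frac{cN}{12u}\Big)^{-3}.$$

(c) From a state $N\ge1$, let $Y=N/N'$ if $N'>0$ and $Y=0$ otherwise. Part (b) gives $\Pr(Y\ge y)\le Cy^{-3}$, so $\mathbb EY^2\le C$. By (7) and Chebyshev's inequality,

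$$\Pr\big(N'<\tfrac{1+\chi}2N\big)\le C(1/N+1/d).$$

The Cauchy–Schwarz inequality then yields

$$\mathbb EY\le\frac2{1+\chi}+C\sqrt{1/N+1/d}.$$

So there are constants $\bar N\ge1$ and $\rho_1<1$ with $\mathbb EY\le\rho_1$ whenever $N,d\ge\bar N$.

Let $\varphi(0)=0$ and $\varphi(N)=\min(1,\bar N/N)$ for $N\ge1$. There are two cases.

- If $N\ge\bar N$, then $\mathbb E\varphi(N')\le(\bar N/N)\,\mathbb EY\le\rho_1\varphi(N)$.
- If $1\le N<\bar N$, then $\Pr(m_l\ne0)\le\mathbb Em_l^2\le\chi\bar N/d\le\frac12$. Hence $\Pr(N'=0)\ge e^{-2\chi\bar N}$, and $\mathbb E\varphi(N')\le(1-e^{-2\chi\bar N})\varphi(N)$.

Thus $\mathbb E\varphi(N_t)\le\rho^t$ for some $\rho<1$. Since $\varphi(N)\ge1/N$ for $N\ge1$, part (c) follows. ∎

For $t\le L$, part (a) combined with the Cauchy–Schwarz and Paley–Zygmund inequalities gives

$$\Pr(N_t>0)\ge(1-1/\chi)\,e^{-5L/d},\qquad\Pr(N_t\ge\chi^t/2)\ge c. \tag{8}$$

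Below we write $\mathcal J(v)=\prod_lJ_0(v_l)$. This equals $\mathbb E\,e^{iv\cdot\sin z}$ for uniform $z\in\mathbb T^d$.

### B.2 Proof of Theorem 4.1

Let the silent depths be $j,\dots,j+b-1$. For $k\ge j+b$, use (6) to write $\mathcal M_*^k=\bar{\mathcal M}^k+B^k$, where $\bar{\mathcal M}^k=g_0$. The first term does not depend on $W_j^*$.

*The second term has little correlation with any fixed function.* Let $W_j'$ be an independent copy of $W_j^*$, and define $B'^k$ by replacing only this layer. Orthogonality in $x_j$ gives

$$\langle B^k,B'^k\rangle=\sum_{n\ne0}p_{j,k}(n)\,\mathcal J\big((W_j^*-W_j')^\top n\big).$$

For fixed $n\ne0$, the mean square of the factor $\mathcal J$ equals the probability that the chain moves from $2|n|^2$ to $0$. By Lemma B.2(b), this is at most $C/|n|^2$. Jensen's inequality and Lemmas B.1 and B.2(c) give

$$\mathbb E\langle B^k,B'^k\rangle^2\le C\rho^{k-j}.$$

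Fix the other layers. Let $\Gamma_k$ be the Hilbert–Schmidt norm of the operator $\mathbb E_{W_j^*}[B^k\otimes B^k]$. Then $\Gamma_k^2=\mathbb E_{W_j^*,W_j'}\langle B^k,B'^k\rangle^2$. The operator norm is at most $\Gamma_k$, so every unit function $\psi$ that does not depend on $W_j^*$ satisfies

$$\mathbb E_{W_j^*}\langle\psi,B^k\rangle^2\le\Gamma_k,\qquad\text{and moreover}\qquad\mathbb E\,\Gamma_k\le C\rho^{(k-j)/2}. \tag{9}$$

*A reference run.* Answer queries by (1) and the formula in Lemma A.1, but replace $\mathcal M_*^k$ with $\bar{\mathcal M}^k$ at all depths $k\ge j+b$. Depths below $j$ and silent depths reveal nothing about $W_j^*$. The whole reference run is therefore independent of $W_j^*$, given the other layers.

Divide each answer by the known number $\|\partial_\theta\mathcal M\|$. If this number is zero, the query carries no information. At depth $k\ge j+b$, the true and reference answers are then Gaussians of variance $\tau^2$. Their means differ by $\beta_k\langle\psi,B^k\rangle$, where $\psi$ is a unit function chosen by the learner.

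Consider the joint laws of the teacher and the run. The chain rule for relative entropy and (9) give

$$\mathrm{KL}(\text{reference}\,\|\,\text{true})\le\frac Q{2\tau^2}\sum_{k\ge j+b}\mathbb E\,\Gamma_k\le\frac{CQ\rho^{b/2}}{\tau^2}.$$

By Pinsker's inequality, their total variation distance is at most $C\rho^{b/4}\sqrt Q/\tau$.

*The error.* Write $F-\bar{\mathcal M}^L=t\psi$ with $\|\psi\|=1$. Since $\|B^L\|\le1$,

$$\min(1,\operatorname{err}F)=\min\big(1,\|t\psi-B^L\|^2\big)\ge\|B^L\|^2-\langle\psi,B^L\rangle^2 .$$

In the reference run, $\psi$ does not depend on $W_j^*$. By (9), the right side has expectation at least $\Pr(N_{L-j}>0)-C\rho^{b/2}$. The left side lies in $[0,1]$, so passing to the true run changes its expectation by at most the total variation distance. The first bound in (8) completes the proof. ∎

### B.3 Proof of Theorem 4.2

We first bound how well any upper layers can compensate for errors in the lower ones.

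**Lemma B.3.** Fix the teacher and weights $\hat W_1,\dots,\hat W_j$, which produce $\hat z_j$. Every function $F$ of $(\hat z_j,x_{>j})$ satisfies

$$\operatorname{err}(F)\ge\sum_np_{j,L}(n)\Big(1-\big|\mathbb E_x\,e^{in\cdot(z_j^*-\hat z_j)}\big|^2\Big).$$

*Proof.* The difference $z_j^*-\hat z_j$ is a function of $x_{<j}$, so it is independent of $(\hat z_j,x_{>j})$. By (6),

$$\mathbb E[\mathcal M_*^L\mid\hat z_j,x_{>j}]=\sum_ng_n\,e^{in\cdot\hat z_j}\,\mathbb E_x\,e^{in\cdot(z_j^*-\hat z_j)} .$$

This is the best choice of $F$. Its error is one minus its squared norm, which Parseval's identity evaluates. ∎

*Proof of Theorem 4.2.* For a matrix $U$, define

$$\Psi(U)=\sum_np_{1,L}(n)\min\big(1,|U^\top n|^2\big).$$

The bounds (2) imply $1-\mathcal J(v)^2\ge c\min(1,|v|^2)$. Lemma B.3 with $j=1$ therefore gives $\operatorname{err}(F)\ge c\,\Psi(\hat W_1-W_1^*)$.

Couple two teachers that differ only in their first layers, which are $Z\pm V/2$. Here $V$ has independent $\mathcal N(0,\chi^{1-L}/d)$ entries. The independent Gaussian matrix $Z$ is scaled so that each teacher has the law in Assumption 3.1. For fixed $n$, the variable $|V^\top n|^2$ is $\chi^{1-L}|n|^2$ times an average of $d$ squared standard Gaussians. By (8), $\mathbb E\Psi(V)\ge c$.

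Since $\mathcal J(v)=\mathbb E\cos(v\cdot\sin z)\ge1-|v|^2/4$, the two teachers satisfy

$$\mathbb E\|\mathcal M_+^k-\mathcal M_-^k\|^2=2\,\mathbb E\sum_np_{1,k}(n)\big(1-\mathcal J(V^\top n)\big)\le\tfrac12\chi^{k-L}.$$

Given both teachers, let $T$ be the total variation distance between the two laws of $\hat W_1$. Lemma A.1, the chain rule and Pinsker's inequality give

$$T^2\le\frac Q{4\tau^2}\sum_{k\le w}\|\mathcal M_+^k-\mathcal M_-^k\|^2 .$$

Hence $\mathbb ET\le C\chi^{-(L-w)/2}\sqrt Q/\tau$.

The triangle inequality gives $\Psi(U)+\Psi(U+V)\ge\Psi(V)/4$ for all $U$. Couple the two values of $\hat W_1$ so that they agree with probability $1-T$. The two conditional expected errors then sum to at least $c(1-T)\Psi(V)\ge c(\Psi(V)-T)$. Taking expectations proves the theorem. ∎

### B.4 Proof of Theorem 4.3

Fix $1\le j\le L/2$. Put $t=L-j$ and $\Lambda=\chi^{t/4}$. Using fresh randomness, draw $n\sim p_{j,L}$, and let $\nu=(|n_1|,\dots,|n_d|)$. By sign invariance, we may write $n=\zeta\odot\nu$ with $\zeta$ uniform on $\{\pm1\}^d$ and independent of everything else.

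*The frequencies are large.* By (8), $N_{t-1}\ge\chi^{t-1}/2$ with probability at least $3p$, for a constant $p>0$. Given this event, Lemma B.2(b) and a union bound show that

$$\Pr\big(\min_i\nu_i<\Lambda\big)\le Cd\,(d\chi^{-t/2})^{1/4}\le\tfrac13,$$

because $L\ge C\log d$. Thus $\min_i\nu_i\ge\Lambda$ with probability at least $2p$.

*An accurate model matches most frequencies.* Put $a=W_j^{*\top}n$ and $\hat a=\hat W_j^\top n$. Call $n$ *matched* if $\big||a_l|-|\hat a_l|\big|\le1$ for all $l$.

Condition on $x_{<j-1}$. Then $z_{j-1}^*$ is uniform and $\Delta=\hat z_{j-1}-z^*_{j-1}$ is fixed. The conditional mean of $e^{in\cdot(z_j^*-\hat z_j)}$ is

$$\prod_lJ_0\big(|a_l-\hat a_le^{i\Delta_l}|\big).$$

If $n$ is not matched, this has absolute value at most $0.8$ by (2). Lemma B.3 gives

$$\Pr(n\text{ is not matched})\le3\,\mathbb E\operatorname{err}(\mathcal M^L_{\hat W}).$$

Let $\mathcal E$ be the event that $\min_i\nu_i\ge\Lambda$ and that $\zeta\odot\nu$ is matched for more than half of all sign vectors $\zeta$. If the expected error is at most $p/6$, Markov's inequality gives $\Pr(\mathcal E)\ge p$.

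*Matching by chance is unlikely.* Fix $\hat W_j$ and $\nu$, and draw $W_j^*$ independently. A hyperplane through the origin contains at most half of $\{\pm1\}^d$. On $\mathcal E$, the matched sign vectors therefore contain a basis, and there are at most $2^{d^2}$ possible bases.

Fix one basis, and let $Z$ be the matrix with the corresponding rows $\zeta\odot\nu$. An invertible sign matrix has a nonzero integer determinant, so $|\det Z|\ge\Lambda^d$. Matching confines each entry of $ZW_j^*$ to a fixed set of length at most $4$. It thus confines $W_j^*$ to a set of volume at most $(4/\Lambda)^{d^2}$. The density of $W_j^*$ is at most $d^{d^2/2}$. So $\mathcal E$ has probability at most

$$q=\big(8\sqrt d/\Lambda\big)^{d^2}\le e^{-cLd^2}.$$

*Counting bits.* Suppose an event has probability at least $p$ under a joint law and at most $q$ under the product of its marginals. By data processing, the mutual information is then at least $p\log(1/q)-\log2$.

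Let $\Pi$ be the bit string and $\omega$ the independent randomness. The matrix $W_j^*$ is independent of $(W^*_{>j},\omega)$, and $\nu$ is generated from $W_{>j}^*$ with fresh randomness. Therefore

$$I(W_j^*;\Pi\mid W^*_{>j},\omega)=I(W_j^*;\Pi,W^*_{>j},\omega,\nu)\ge I(W_j^*;\hat W_j,\nu)\ge cLd^2 .$$

Sum over $j\le L/2$. By the chain rule, the left sides add up to at most the entropy of $\Pi$, which is at most $\ell\log2$. Hence $\ell\ge cL^2d^2$. ∎
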